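\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{The Many-File Capacity of SPIR over a Noiseless Adder MAC with Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noiseless binary adder multiple-access channel can support Symmetric Private Information Retrieval (SPIR) without data replication or shared randomness. This has been studied for two servers that do not collude. We consider $m$ servers with independent databases, any $t<m$ of which may collude. The parties are honest but curious, and they use the channel before an unlimited public discussion. When the number of files grows and their length is subexponential in that number, we prove that the largest total database size per channel use is exactly $\frac{m}{t}H_t-H_m$ bits, where $H_s$ is the entropy of a sum of $s$ fair bits. The converse holds for every number and length of files. In the protocol, the client uses a signed weighting of its observations to emulate a binary symmetric channel whose noise is independent of every coalition. The converse rests on a sharp entropy inequality for sums of independent binary vectors.
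\end{abstract}

\section{Introduction}

Suppose that $m$ servers store unrelated databases and that a client wants one file from each. Symmetric Private Information Retrieval (SPIR) requires that the servers learn nothing about the selection, and that the client learn nothing about the remaining files. Information-theoretic security is usually obtained from replicated data and shared randomness \cite{gikm,sunjafar,wang}, or from a noisy channel \cite{nw,ac}. Chou \cite{chou} proposed a third resource, the noiseless binary adder multiple-access channel (MAC), in which the input of one server acts as noise for another. That work treats two non-colluding servers. It gives $1/2$ bit per channel use as the limit on the total size of the unselected files, and leaves the case of more servers open.

With more servers, a basic question is how much of the non-collusion assumption is needed. If all servers collude, the MAC becomes a noiseless point-to-point link and is useless. Even pairs of colluding servers defeat the method of \cite{chou}. There, the client hides a set of positions on which all inputs agree among sets on which they do not, and two servers recognize that set by comparing their inputs.

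In this paper, we determine the price of collusion for databases with many files. Let each server store $L$ files of $\ell$ bits, let the parties be honest but curious, and let any $t<m$ servers pool their views. We show that if $L\to\infty$ and $\log \ell=o(L)$, then $(1+o(1))\,mL\ell/C(m,t)$ channel uses are necessary and sufficient, where
\begin{equation}\label{eq:C}
C(m,t)\triangleq \frac{m}{t}H_t-H_m
\end{equation}
and $H_s$ is the entropy of the binomial distribution with parameters $(s,1/2)$. The condition on $\ell$ covers single-bit files and all lengths subexponential in $L$. It is used only in the achievability.

The achievability gives up erasure sets. The servers transmit short codewords, at a rate that lets any $t$ of them be decoded from their sum. Each server also discloses a small random fraction of its codewords to the client. The client then knows a few blocks completely, but a coalition has substantial information about which ones. The client cancels this information by copying some of the bits it knows with a positive bias and others with a \emph{negative} bias. The result is a very noisy binary symmetric channel whose noise is independent of every coalition. We then convert this weak channel into keys for all the files, while leaving almost all of the client's uncertainty about the codewords intact.

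The converse leads to the maximization of a difference of entropies over independent input vectors of arbitrary length. When $t$ does not divide $m$, this difference is not an average of conditional entropies of partial sums given the output, and the chain rule does not reduce it to one letter. We prove by a semigroup argument that uniform inputs are optimal. The case $t=1$ extends the optimization lemma of \cite{chou} to any number of inputs, as asked there.

\emph{Related works}: Oblivious transfer over a noisy MAC with two non-colluding senders is studied in \cite{aghaee}. For certain noisy MACs, channel noise gives positive rates even if all servers collude \cite{shek}. SPIR from replicated servers over a Gaussian MAC is studied in \cite{elimelech}. Given private links between all parties, feasibility for our coalitions follows from general multiparty computation \cite{hm}, which does not determine the rate. We know of no earlier capacity result for colluding, non-replicated servers over a noiseless MAC.

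Several of our tools come from earlier work. Letting the sender decode several candidate strings, of which the receiver holds one, is the reverse reconciliation of Koyama and Watanabe \cite{kw}, who use two candidates. We need many candidates and give an interactive version. The signed weighting is related to bounded indistinguishability \cite{bivw}. The first half of the converse combines an argument of Ahlswede and Csisz\'ar \cite{ac}, also used in \cite{chou}, with the secret-key bound of Csisz\'ar and Narayan \cite{cn}. Our entropy inequality belongs to the family of leave-one-out inequalities initiated in \cite{abbn}. The closest one is Yu's inequality for the divergence of a scalar sum from the Poisson law \cite[Th.~5]{yu}, and we follow its strategy of differentiating along a semigroup. Passing from divergence to entropy, for vectors with unequal marginals, requires an additional quantitative estimate.

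Section~\ref{sec:ps} defines the model and Section~\ref{sec:res} states the results. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the achievability and the converse. Section~\ref{sec:conc} lists open questions.

\section{Problem Statement}\label{sec:ps}

Notation: Let $[a]\triangleq\{1,\dots,a\}$, and let $x[s]$ be component $s$ of a vector $x$. Logarithms are in base two unless written $\ln$, and $h$ is the binary entropy function. The variable $B_s$ is binomial with parameters $(s,1/2)$, and $H_s\triangleq H(B_s)$. Distance between laws means total variation distance. The integers $1\le t<m$ are fixed.

\begin{defn}
An $(n,L,\ell)$ SPIR protocol involves the following independent, finite-valued random variables:
\begin{itemize}
\item files $F_{i,l}$, $l\in[L]$, stored at Server $i\in[m]$ and uniform over $\{0,1\}^\ell$;
\item the client's selection $Z=(Z_1,\dots,Z_m)$, uniform over $[L]^m$;
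\item local randomness $U_0$ at the client and $U_i$ at Server $i$.
\end{itemize}
Write $F_i\triangleq(F_{i,l})_{l\in[L]}$ and $V_i\triangleq(F_i,U_i)$. The protocol has three stages.
\begin{itemize}
\item Server $i$ sends $X_i\in\{0,1\}^n$, a function of $V_i$. The client alone observes the integer sum $Y\triangleq X_1+\dots+X_m$. Write $V_0\triangleq(Z,U_0,Y)$.
\item The parties exchange finitely many public messages in a fixed order. A message of party $i\in\{0,\dots,m\}$ is a function of $V_i$ and of all earlier messages. The transcript is $\bA$.
\item From $(V_0,\bA)$, the client forms an estimate $\widehat F$ of $F_Z\triangleq(F_{i,Z_i})_{i\in[m]}$.
\end{itemize}
\end{defn}

For $T\subseteq[m]$, let $F_T\triangleq(F_i)_{i\in T}$, $V_T\triangleq(V_i)_{i\in T}$, $Y_T\triangleq\sum_{i\in T}X_i$, and $T^c\triangleq[m]\setminus T$. Let $F_{\bar Z}$ be the list of the $m(L-1)$ unselected files.

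\begin{defn}
A protocol is $(t,\epsilon)$-secure if, for every $T\subseteq[m]$ with $|T|\le t$,
\begin{align}
\Prob[\widehat F\ne F_Z]&\le\epsilon &&\text{(recovery)},\label{eq:rec}\\
I(V_T\bA;ZF_{T^c})&\le\epsilon &&\text{(privacy against coalitions)},\label{eq:coal}\\
I(V_0\bA;F_{\bar Z})&\le\epsilon &&\text{(privacy against the client)}.\label{eq:cli}
\end{align}
Given a sequence of pairs $(L,\ell)$, a rate $R$ is achievable if there are $(t,\epsilon)$-secure $(n,L,\ell)$ protocols along it with $\epsilon\to0$ and $\liminf mL\ell/n\ge R$. The capacity along the sequence is the supremum of the achievable rates.
\end{defn}

Condition \eqref{eq:coal} protects both the selection and the files of the other servers from a coalition that reads the whole transcript. In terms of the file rates $R_i=\ell/n$ of \cite{chou}, our rate is $\sum_i LR_i$.

\section{Main Results}\label{sec:res}

\begin{thm}\label{th:main}
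Let $1\le t<m$. Along every sequence with $L\to\infty$ and $\log\ell=o(L)$, the capacity is
\[
C(m,t)=\frac mt H_t-H_m .
\]
Moreover, with no restriction on $L\ge2$ and $\ell\ge1$, every sequence of $(t,\epsilon)$-secure protocols with $\epsilon\to0$ satisfies $\limsup m(L-1)\ell/n\le C(m,t)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:ach} for the achievability and Section~\ref{sec:conv} for the converse.
\end{proof}

The converse uses the following inequality, in which the components of each vector may be arbitrarily dependent.

\begin{thm}\label{th:ent}
Let $X_1,\dots,X_m$ be independent random vectors in $\{0,1\}^n$, and let $1\le t<m$. Then
\[
\binom{m-1}{t-1}^{-1}\sum_{|T|=t}H(Y_T)-H(Y)\le n\,C(m,t),
\]
with equality for uniform vectors.
\end{thm}
\begin{proof}
See Section~\ref{sec:ent}.
\end{proof}

If $X$ is a fair bit independent of $B_s$, then $H_{s+1}-H_s=I(X;X+B_s)$, which is non-increasing in $s$ by data processing. Since $H_0=0$, $H_1=1$ and $H_2=3/2$, it follows that
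\begin{equation}\label{eq:mono}
H_s/s\ \text{ is strictly decreasing in } s\ge1 .
\end{equation}
Together with the expansion $H_s=\frac12\log(\pi e s/2)+O(1/s)$, this gives the following.

\begin{cor}
The capacity in Theorem~\ref{th:main} is positive for every $t<m$. As $m\to\infty$,
\[
C(m,t)\sim\frac{H_t}{t}\,m\ \ (t\text{ fixed}),\qquad
C(m,\lfloor xm\rfloor)\sim\frac{1-x}{2x}\log m\ \ (0<x<1),\qquad
C(m,m-1)\sim\frac{\log m}{2m}.
\]
\end{cor}

For example, $C(3,t)\approx1.189,\ 0.439$ for $t=1,2$, and $C(4,t)\approx1.969,\ 0.969,\ 0.384$ for $t=1,2,3$.

\begin{rem}
The value $C(2,1)=1/2$ agrees with \cite{chou}. We neither use nor confirm the achievability stated there for fixed $L$. In \cite[Algorithm~1]{chou}, the two inputs are equal or complementary throughout each announced index set. A server that reads the whole transcript can therefore unmask the other server's files up to complementation, which \eqref{eq:coal} forbids.
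\end{rem}

\section{Achievability part of Theorem~\ref{th:main}}\label{sec:ach}

Let $D\triangleq L\ell$, so that $D\to\infty$. A quantity is \emph{negligible} if it is $O(D^{-j})$ for every $j$. Section~\ref{sec:prelim} fixes the parameters and tools. Section~\ref{sec:base} treats databases with $\Theta(\log D)$ files, and Section~\ref{sec:gen} reduces the general case to that one.

\subsection{Parameters and tools}\label{sec:prelim}

Fix $r\in(H_m/m,H_t/t)$ and $\eta\in(0,1/m^2)$. The next lemma is what protects the client against coalitions.

\begin{lem}\label{lem:signed}
Let $J\subseteq[m]$ contain each element independently with probability $1-\eta$. There is a real function $g$ on the subsets of $[m]$, vanishing on all sets of size larger than $t$, such that
\[
\E[g(J)\mid J\cap T]=1\quad\text{for every $T$ with $|T|\le t$}.
\]
\end{lem}
\begin{proof}
Impose $\E[g(J)\mathbf 1\{S\subseteq J\}]=\Prob[S\subseteq J]$ for all $|S|\le t$. The equation for $S$ contains $g(S)$ with coefficient $\Prob[J=S]>0$, and otherwise only values of $g$ on strict supersets of $S$. The system is triangular, so it has a solution. The claim follows because every function of $J\cap T$ is a linear combination of the indicators $\mathbf 1\{S\subseteq J\}$ with $S\subseteq T$.
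\end{proof}

The function $g$ necessarily takes negative values, since $\E[g(J)]=1$ and $\E[g(J)|J|]=m(1-\eta)>t$. Define
\[
\beta\triangleq\frac1{2\max|g|}\in(0,\tfrac12],\qquad p\triangleq\frac{1-\beta}2\in[\tfrac14,\tfrac12).
\]
For a positive integer $\Lambda$, let $\theta$ be the entropy of a fair bit given $\Lambda$ copies of it, each flipped independently with probability $p$. Then $\theta\to0$ as $\Lambda\to\infty$. Fix $\Lambda$ large enough that
\[
C'\triangleq(1-m^2\eta)(mr-H_m)-mr\theta>0,
\]
and fix $0<\rho<\rho'<C'/(m\Lambda r)$. For a constant $c$, set
\[
k\triangleq\lceil c\log D\rceil,\qquad \kappa\triangleq\lfloor rk\rfloor,\qquad M\triangleq\Lambda\kappa .
\]
Finally, let $N$ be any integer in $[\sqrt D,D]$. All estimates below are uniform in $N$. The next three lemmas are standard, and Appendix~\ref{app:std} proves them in the forms needed.

\begin{lem}\label{lem:code}
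Let each server draw a codebook of $2^\kappa$ independent uniform words in $\{0,1\}^k$ and a uniform message in $\{0,1\}^\kappa$. If $c$ is large enough, then for each $J$ with $|J|\le t$, the messages of the servers in $J$ can be decoded from the codebooks and the sum of their codewords with error probability $O(D^{-4})$.
\end{lem}

We fix such a $c$.

\begin{lem}[Distributed leftover hashing, cf.\ \cite{nw}]\label{lem:hash}
Let $(G_\pi)_{\pi\in\cD}$ and $\Omega$ be finite random variables. Let $\phi_\pi$, $\pi\in\cD$, be two-universal hash functions with $e$ output bits, independent of each other and of these variables. Suppose that for every nonempty $\cI\subseteq\cD$,
\[
\Prob\big[P(G_\cI|\Omega)>2^{-|\cI|e-\gamma}\big]\le\nu .
\]
Then the hash values are uniform and independent of $(\Omega,(\phi_\pi)_\pi)$, up to distance $2^{|\cD|}(\nu+2^{-\gamma/2})$.
\end{lem}

Let $d\triangleq\lfloor Nh(p)-N^{2/3}\rfloor$ and $d'\triangleq\lceil2N^{2/3}\rceil$. We call the first $d$ bits of a string in $\{0,1\}^{d+d'}$ its \emph{head}, and the remaining bits its \emph{tail}.

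\begin{lem}\label{lem:syn}
Let $E$ consist of $N$ independent Bernoulli$(p)$ bits. There is a $(d+d')\times N$ matrix $\Theta$ over $\mathbb F_2$ such that the head of $\Theta E$ is at negligible distance from uniform, and $E$ can be decoded from $\Theta E$ with negligible error probability.
\end{lem}

\subsection{Special case of $M$ files}\label{sec:base}

Let each server hold $M$ files of $\lfloor\rho N\rfloor$ bits, indexed by $l=(a,\lambda)\in[\kappa]\times[\Lambda]$. In Algorithm~\ref{alg}, Server $i$ draws messages $K_{i,1},\dots,K_{i,N}\in\{0,1\}^\kappa$. For $l=(a,\lambda)$, write
\[
K_i^l\triangleq(K_{i,1}[a],\dots,K_{i,N}[a]).
\]
The key of file $l$ is a hash of a noisy copy of $K_i^l$. The client creates the copy for the selected file. For every other file, it sends a syndrome that the server decodes to a noisy copy unknown to the client. We call the pairs $(i,l)$ with $l\ne Z_i$ \emph{decoys}.

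\begin{algorithm}[t]
\caption{SPIR with $M$ files per server and $t$ colluding servers}\label{alg}
\begin{enumerate}[1.]
\item For each block $b\in[N]$, each Server $j$ draws a fresh codebook and a message $K_{j,b}$ as in Lemma~\ref{lem:code}. The servers send their codewords simultaneously over the MAC.

\item Server $j$ marks each pair $(i,b)\in[m]\times[N]$ independently with probability $\eta$. It has its own slot of $mN+\lceil2m\eta N\rceil\kappa$ channel uses, during which the other servers send zeros. In this slot it sends the indicator vector of its marks, then $K_{j,b}$ for every marked pair, padded or truncated to fit. Let $J_{i,b}$ be the set of servers that did \emph{not} mark $(i,b)$.

\item The servers publish their codebooks. For each $i$, the client forms $G_{i,Z_i}\in\{0,1\}^N$ as follows.
\begin{enumerate}[a.]
\item If $|J_{i,b}|\le t$, it subtracts the codewords of the servers outside $J_{i,b}$ from block $b$ and decodes the remaining messages. It sets $G_{i,Z_i}[b]$ to $K_i^{Z_i}[b]$, flipped with probability $(1-\beta g(J_{i,b}))/2$.
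\item If $|J_{i,b}|>t$, it sets $G_{i,Z_i}[b]$ to a fresh fair bit.
\end{enumerate}

\item For each $(i,l)$, the client publishes a string $\sigma_{i,l}\in\{0,1\}^{d+d'}$: first its head, then its tail one bit at a time. Before each tail bit, Server $i$ publishes a \emph{hint}. This is the probability that the next bit of $\Theta(K_i^l\oplus E)$ is $1$, given $K_i^l$ and given that the preceding bits are those published so far. Here $E$ is as in Lemma~\ref{lem:syn}. The hint is rounded to $\lceil\log^2N\rceil$ binary places, and is $1/2$ if undefined.
\begin{enumerate}[a.]
\item If $l=Z_i$, the client ignores the hints and uses $\sigma_{i,l}=\Theta G_{i,l}$.
\item If $l\ne Z_i$, it draws a uniform head, and draws each tail bit with the probability in the hint.
\end{enumerate}

\item For each $l$, Server $i$ decodes $\widehat E_{i,l}$ from $\sigma_{i,l}\oplus\Theta K_i^l$. It draws a fresh two-universal hash function $\phi_{i,l}$ with $\lfloor\rho N\rfloor$ output bits, and publishes it together with $F_{i,l}\oplus\phi_{i,l}(K_i^l\oplus\widehat E_{i,l})$.

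\item The client unmasks $F_{i,Z_i}$ with $\phi_{i,Z_i}(G_{i,Z_i})$.
\end{enumerate}
\end{algorithm}

\begin{prop}\label{prop:base}
Algorithm~\ref{alg} uses the channel at most $(1+2m^2\eta+o(1))Nk$ times. For every fixed value of the files and of the selection:
\begin{enumerate}[(i)]
\item the error probability is $O(D^{-3})$;
\item the view of any $T$ with $|T|\le t$ is within $O(D^{-3})$ of a law that depends only on $F_T$;
\item the view of the client is within $O(D^{-3})$ of a law that depends only on $(Z,F_Z)$.
\end{enumerate}
\end{prop}

The number of channel uses follows from Steps 1 and 2, since $\kappa\le k$. We now prove (i)--(iii).

\subsubsection{Ideal experiment and reliability}
We make three changes to the algorithm.

First, the client receives every marked message and decodes correctly in Step 3. A slot overflows with negligible probability, by Hoeffding's inequality. By Lemma~\ref{lem:code}, one of the at most $mN$ decodings fails with probability $O(D^{-3})$.

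Second, for each decoy we draw a fresh vector $E_{i,l}$ of independent Bernoulli$(p)$ bits and set
\begin{equation}\label{eq:G}
G_{i,l}=K_i^l\oplus E_{i,l},\qquad\sigma_{i,l}=\Theta G_{i,l}.
\end{equation}
Condition on everything generated before Step 4. The law of the head changes negligibly by Lemma~\ref{lem:syn}, and the conditional law of each tail bit changes by at most $2^{-\log^2N}$. The total change is thus negligible. We omit the coins of Step 4b from the client's view, as they can be sampled from the transcript and $Z$.

Third, the servers use the keys $\phi_{i,l}(G_{i,l})$. To justify this, define $E_{i,Z_i}$ by \eqref{eq:G}. Given all codebooks, messages and marks, the bits $E_{i,Z_i}[b]$ are independent with parameters $(1-\beta g(J_{i,b}))/2$. This includes Step 3b, where $g=0$. The sets $J_{i,b}$ are independent of each other and of the codebooks and messages. Lemma~\ref{lem:signed} therefore gives, for each $T$ with $|T|\le t$:
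\begin{equation}\label{eq:iid}
\parbox{0.82\linewidth}{\emph{Given all codebooks, all messages, and the marks of $T$, the bits of all $mM$ vectors $E_{i,l}$ are independent and Bernoulli$(p)$, whatever the selection is.}}
\end{equation}
In particular, all decodings in Step 5 succeed except with negligible probability.

The resulting \emph{ideal experiment} is within $O(D^{-3})$ of the real one, and the client makes no error in it. This proves (i). We work in the ideal experiment from now on.

\subsubsection{Secrecy of the keys}
Let $K$ denote all the messages. Let $\Xi$ consist of all hints and all tails. Its length is $O(Md'\log^2N)=o(N)$ bits. For a set $\cI$ of pairs $\pi=(i,l)$, write $G_\cI\triangleq(G_\pi)_{\pi\in\cI}$.

\begin{lem}\label{lem:keys}
Let $\cD$ be a set of pairs, and let $Q=(Q_b)_{b\in[N]}$ be side information generated before Step 5. Suppose that:
\begin{itemize}
\item the tuples $(K_{1,b},\dots,K_{m,b},Q_b)$ are independent and identically distributed over $b$;
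\item the bits of $(E_\pi)_{\pi\in\cD}$ are independent Bernoulli$(p)$ bits, independent of $(K,Q)$;
\item $H(G_\cI[1]\mid Q_1)\ge|\cI|(h(p)+\rho')$ for every $\cI\subseteq\cD$.
\end{itemize}
Then, up to negligible distance, the keys $(\phi_\pi(G_\pi))_{\pi\in\cD}$ are uniform and independent of the tuple formed by $Q$, $(\sigma_\pi)_{\pi\in\cD}$, $\Xi$ and the hash functions.
\end{lem}
\begin{proof}
Let $\Omega$ consist of $Q$, $\Xi$, and the heads indexed by $\cD$. Fix a nonempty $\cI\subseteq\cD$, and consider the list of values $x$ with $\Prob[G_\cI=x\mid\Omega]>2^{-|\cI|\lfloor\rho N\rfloor-\sqrt N}$. It has at most $2^{|\cI|\rho N+\sqrt N}$ elements. Take the union of these lists over all values of $\Xi$ and of the heads indexed by $\cI$. The resulting list $\mathcal L$ depends only on $Q$ and on the heads indexed by $\cD\setminus\cI$, and
\[
\log|\mathcal L|\le|\cI|N(h(p)+\rho)+o(N).
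\]
Given $(K,Q,G_\cI)$, the latter heads are at negligible distance from uniform, by Lemma~\ref{lem:syn}. To bound $\Prob[G_\cI\in\mathcal L]$, we may therefore take them independent of $(Q,G_\cI)$.

The variable $-\log P(G_\cI|Q)$ is a sum of $N$ independent terms. Each lies in $[0,2|\cI|]$, because $p\ge1/4$, and has mean at least $|\cI|(h(p)+\rho')$. By Hoeffding's inequality, the sum exceeds $|\cI|N(h(p)+(\rho+\rho')/2)$ except with probability $\exp(-N(\rho'-\rho)^2/8)$. Hence, up to a negligible term,
\[
\Prob[G_\cI\in\mathcal L]\le\exp(-N(\rho'-\rho)^2/8)+2^{-|\cI|N(\rho'-\rho)/2+o(N)},
\]
which is negligible. Apply Lemma~\ref{lem:hash} with $\gamma=\sqrt N$, and note that $2^{|\cD|}\le2^{mM}=D^{O(1)}$.
\end{proof}

\subsubsection{Privacy of the unselected files}
Let $Q^0_b$ consist of the codebooks, the channel output, the marks, and the client's Step 3 coins for block $b$. If some server marked some pair $(i,b)$, include all of $K_{1,b},\dots,K_{m,b}$ as well. Since $t<m$, Step 3a occurs only in such blocks. Thus the vectors $G_{i,Z_i}$ are functions of $(Q^0,Z)$.

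Consider block $1$, with messages $\widetilde K$. For each of the $mM$ pairs $(i,l)$, let $\widetilde G_{i,l}$ be $K_i^l[1]$ plus fresh Bernoulli$(p)$ noise. For every nonempty $\cI$ and large $D$,
\begin{align}
\frac{H(\widetilde G_\cI|Q_1^0)}{|\cI|}
&\overset{(a)}\ge\frac{H(\widetilde G|Q_1^0)}{mM}
=h(p)+\frac{H(\widetilde K|Q_1^0)-H(\widetilde K|\widetilde GQ_1^0)}{mM}\nonumber\\
&\overset{(b)}\ge h(p)+\frac{(1-m^2\eta)(m\kappa-kH_m)-m\kappa\theta}{m\Lambda\kappa}
\overset{(c)}\ge h(p)+\rho',\label{eq:block}
\end{align}
where
\begin{enumerate}[(a)]
\item holds by Shearer's inequality, applied to the orbit of $\cI$ under permutations of the servers, of $[\kappa]$, and of $[\Lambda]$. These act transitively on the pairs. They preserve $H(\widetilde G_\cI|Q_1^0)$, because the codewords are independent and uniform, and the marks and coins are independent of the codebooks and messages;
\item holds because the block is unmarked with probability at least $1-m^2\eta$, its channel output has entropy $kH_m$, and $\widetilde G$ contains $\Lambda$ noisy copies of each of the $m\kappa$ message bits;
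\item holds because the fraction tends to $C'/(m\Lambda r)$.
\end{enumerate}

Lemma~\ref{lem:keys} thus applies with $Q=Q^0$ and $\cD$ the set of decoys. We may replace the masked unselected files by independent uniform strings at negligible cost. The rest of the client's view is a function of $(Z,F_Z)$, $Q^0$, $(\sigma_\pi)_{\pi\in\cD}$, $\Xi$ and the hash functions. None of these involves the unselected files, which proves (iii).

\subsubsection{Privacy against coalitions}
Fix $T$ with $|T|\le t$. Let $Q_b$ consist of the codebooks of block $b$, the messages and marks of $T$ in that block, and the bits $G_{i,l}[b]$ for all $i\in T$ and all $l$. Let $\cD$ be the set of all pairs $(i,l)$ with $i\notin T$, selected or not.

The first two hypotheses of Lemma~\ref{lem:keys} follow from \eqref{eq:iid}. For $\cI\subseteq\cD$, the vector $G_\cI[1]$ is independent of $Q_1$, so $H(G_\cI[1]\mid Q_1)=H(\widetilde G_\cI)$, and the third hypothesis follows from \eqref{eq:block}. We may therefore replace the masked files of $T^c$ by independent uniform strings.

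The rest of the view of $T$ is a fixed function of $F_T$, the codebooks, the messages, the marks of $T$, the vectors $G_{i,l}$ and the hash functions. By \eqref{eq:iid}, the joint law of these does not depend on the selection. This proves (ii), and completes the proof of Proposition~\ref{prop:base}.

\subsection{General case}\label{sec:gen}

We use a standard recursion on the digits of the file index. Since $M=\Theta(\log L+\log\ell)$, the hypothesis $\log\ell=o(L)$ gives $L/M\to\infty$. Let $L_j\triangleq\lceil L/M^j\rceil$, and let $q$ be the first index with $L_q=1$. Then $q=O(\log L_1)$, so
\begin{equation}\label{eq:levels}
\sum_{j=1}^qL_j=(1+o(1))L/M .
\end{equation}

At level $j\in[q]$, each server has a list of $L_{j-1}$ entries of $\ell$ bits, and the client wants one entry. At level $1$, the entries are the files. The server arranges its list in $M$ rows and $L_j$ columns, and fills empty cells with zeros. If $j<q$, it draws one uniform $\ell$-bit pad per column and adds it modulo two to every cell of that column. The pads form the list of level $j+1$, where the client wants the pad of its column. At each level, the client retrieves its row from each server by an independent run of Algorithm~\ref{alg} with
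\[
N=N_j\triangleq\big\lceil\max(L_j\ell/\rho,\sqrt D)\big\rceil ,
\]
the rows being extended by zeros as needed. For large $D$ we have $N_j\le D$. The channel transmissions of all runs take place before the public discussion.

\subsubsection{Reliability and privacy}
The client recovers its entries from level $q$ back to level $1$. By Proposition~\ref{prop:base}, the error probability is $O(qD^{-3})$. Up to the same distance, the view of a coalition can be simulated from its own files and pads, and hence from $F_T$.

Likewise, the client's view can be simulated from $Z$ and the retrieved rows. Given the wanted entry of level $j<q$, the wanted pad is uniform and determines the wanted cell. The other cells of the row are masked by other pads, so they are uniform and independent of both. By downward induction on $j$, the rows retrieved at levels $j,\dots,q$ can be simulated from $Z$ and the wanted entries of level $j$. Thus the client's view can be simulated from $(Z,F_Z)$.

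In each of \eqref{eq:coal} and \eqref{eq:cli}, the secret is uniform with $O(D)$ bits of entropy, and it is independent of the view up to distance $\nu=O(qD^{-3})$. By continuity of conditional entropy, the mutual information is $O(\nu D+h(\nu))$, which tends to $0$.

\subsubsection{Rate}
By \eqref{eq:levels} and $q\sqrt D=o(D/M)$, we have $\sum_jN_j=(1+o(1))D/(\rho M)$. Since $M/k\to\Lambda r$,
\[
\liminf\frac{mL\ell}n\ge\frac{m\Lambda r\rho}{1+2m^2\eta}.
\]
Let $\rho\uparrow C'/(m\Lambda r)$, then $\Lambda\to\infty$, then $\eta\downarrow0$, and finally $r\uparrow H_t/t$. The right-hand side tends to $C(m,t)$.

\section{Converse part of Theorem~\ref{th:main}}\label{sec:conv}

\subsection{Outer bound}

Let $\alpha\triangleq\binom{m-1}{t-1}^{-1}$. Sums over $T$ range over the subsets of $[m]$ of size $t$. Thus $\alpha\sum_{T\ni i}1=1$ for every $i$, and $\alpha\sum_T1=m/t$.

\begin{prop}\label{prop:outer}
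Let $\epsilon'\triangleq\epsilon+\sqrt\epsilon\le1/2$ and $\delta\triangleq\epsilon'+h(\epsilon')$. Every $(t,\epsilon)$-secure $(n,L,\ell)$ protocol satisfies
\[
m(L-1)\ell\le\alpha\sum_TH(Y_T)-H(Y)+mL\ell\delta+\epsilon .
\]
\end{prop}

Write $F\triangleq F_{[m]}$, $V\triangleq V_{[m]}$, and $W_T\triangleq(V_0,V_{T^c})$. We first show that the parties outside a coalition jointly know almost all of the files.

\begin{lem}\label{lem:det}
If $|T|=t$, then $H(F|W_T\bA)\le tL\ell\delta$.
\end{lem}
\begin{proof}
The tuple $W_T$ is in bijection with $(Y_T,Z,U_0,V_{T^c})$, so $I(V_T;W_T|Y_T)=0$. Each public message is a function of the earlier messages and of either $V_T$ or $W_T$. Conditioning on the messages one at a time therefore cannot increase this mutual information, and
\begin{equation}\label{eq:markov}
I(V_T;W_T|Y_T\bA)=0 .
\end{equation}
Fix $i\in T$, and let $\varphi_l$ be a maximum a posteriori estimate of $F_{i,l}$ from $(Y_T,\bA)$. By \eqref{eq:markov}, it is also optimal given $(W_T,\bA)$, which determines $Z$ and $\widehat F$. Hence $\Prob[\varphi_{Z_i}\ne F_{i,Z_i}]\le\epsilon$ by \eqref{eq:rec}.

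This event is determined by $(V_T,\bA,Z)$. By \eqref{eq:coal} and Pinsker's inequality, replacing $Z$ by an independent copy changes its probability by at most $\sqrt\epsilon$. Thus $\frac1L\sum_l\Prob[\varphi_l\ne F_{i,l}]\le\epsilon'$. Fano's inequality and the concavity of $h$ give $H(F_i|Y_T\bA)\le L\ell\delta$. Sum over $i\in T$, and note that $W_T$ determines $Y_T$ and $F_{T^c}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outer}]
As in \cite{cn}, we have
\begin{equation}\label{eq:frac}
H(\bA|V_0)\ge\alpha\sum_TH(\bA|W_T),\qquad
H(V|V_0\bA F)\ge\alpha\sum_TH(V|W_T\bA F).
\end{equation}
For the first inequality, expand both sides over the messages by the chain rule. A message of the client contributes zero to both sides. A message of Server $i$ contributes zero to $H(\bA|W_T)$ if $i\notin T$, and otherwise at most its contribution to $H(\bA|V_0)$. The second inequality follows in the same way, by expanding over $V_1,\dots,V_m$. Then
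\begin{align*}
m(L-1)\ell-\epsilon
&\overset{(a)}\le H(F|V_0\bA)\\
&\overset{(b)}=H(V|V_0)-H(\bA|V_0)-H(V|V_0\bA F)\\
&\overset{(c)}\le H(V|V_0)-\alpha\sum_T\big[H(V|W_T)-H(F|W_T\bA)\big]\\
&\overset{(d)}\le H(V)-H(Y)-\alpha\sum_T\big[H(V_T)-H(Y_T)\big]+mL\ell\delta\\
&\overset{(e)}=\alpha\sum_TH(Y_T)-H(Y)+mL\ell\delta,
\end{align*}
where
\begin{enumerate}[(a)]
\item holds by \eqref{eq:cli};
\item holds because $(\bA,F)$ is a function of $(V,V_0)$;
\item holds by \eqref{eq:frac} and the identity in (b) with $W_T$ in place of $V_0$;
\item holds by Lemma~\ref{lem:det}, and because $H(V|V_0)=H(V|Y)$ and $H(V|W_T)=H(V_T|Y_T)$;
\item holds because $V_1,\dots,V_m$ are independent.\qedhere
\end{enumerate}
\end{proof}

Since $L\le2(L-1)$, Proposition~\ref{prop:outer} and Theorem~\ref{th:ent} give $m(L-1)\ell\,(1-2\delta-\epsilon)\le nC(m,t)$. This is the converse part of Theorem~\ref{th:main}.

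\subsection{Proof of Theorem~\ref{th:ent}}\label{sec:ent}

In this subsection, entropies are in nats. For integers $y\ge0$, define
\[
\chi(y)\triangleq1-y\ln\Big(1+\frac1y\Big),\quad\chi(0)\triangleq1,\qquad
\xi(y)\triangleq\sum_{u=0}^{y-1}\chi(u),
\]
and for $0\le y\le m$ let $\omega(y)\triangleq\xi(y)+\xi(m-y)$. We reduce the theorem to the following scalar inequality.

\begin{lem}\label{lem:scalar}
Let $S$ be a sum of $m\ge2$ independent Bernoulli variables with parameters $p_1,\dots,p_m$. Let $p_*\triangleq\frac1m\sum_jp_j$ and $\Delta\triangleq\sum_j(p_j-p_*)^2$. Then
\[
\E\,\omega(S)-\E\,\omega(B_m)\le\lambda_m\Delta,\qquad
\lambda_m\triangleq\frac{2m}{m+2}\ln\frac m{m-1}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

The reduction has four steps.

\textbf{Step 1}. It is enough to show, for every $m\ge2$, that uniform vectors maximize
\[
\Phi\triangleq\sum_{j=1}^mH(Y-X_j)-(m-1)H(Y).
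\]
Indeed, let $\bar H_u$ be the average of $H(Y_T)$ over the sets of size $u$. Applying this statement to every set of $u+1$ vectors and averaging gives
\[
\frac{\bar H_u}u-\frac{\bar H_{u+1}}{u+1}\le n\Big(\frac{H_u}u-\frac{H_{u+1}}{u+1}\Big).
\]
Sum over $u=t,\dots,m-1$ and multiply by $m$.

\textbf{Step 2}. Let every bit of every $X_j$ flip independently at rate $1/2$ in continuous time $\tau$. The vectors remain independent, have full support for $\tau>0$, and converge to uniform vectors. We must show that $\Phi(\infty)\ge\Phi(0)$.

Let $Y^{i,s}$ be the sum obtained by flipping $X_i[s]$. For $\tau>0$,
\[
\frac d{d\tau}H(Y)=\frac12\sum_{s}\sum_i\E\ln\frac{P_Y(Y)}{P_Y(Y^{i,s})},
\]
and the same formula holds for $Y-X_j$, with $i\ne j$. By Bayes' rule,
\begin{equation}\label{eq:der}
-\Phi'(\tau)=\frac12\sum_{s=1}^n\E\sum_j\sum_{i\ne j}\ln\frac{P_{X_j|Y}(X_j|Y^{i,s})}{P_{X_j|Y}(X_j|Y)}.
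\end{equation}

Fix $s$ and condition on $Y=\mathbf y$. Put $y\triangleq\mathbf y[s]$ and $\bar y\triangleq m-y$, and let $\mathbf e$ be the $s$-th unit vector. Let $\Sigma^+$ and $\Sigma^-$ be the conditional means of the parts of the double sum in \eqref{eq:der} with $X_i[s]=0$ and with $X_i[s]=1$, respectively. Define
\[
a_j\triangleq\Prob[X_j[s]=1\mid Y=\mathbf y],\qquad
b_j\triangleq\Prob[X_j[s]=1\mid Y=\mathbf y+\mathbf e],
\]
the latter when $\bar y\ge1$. Then $\sum_ja_j=y$ and $\sum_jb_j=y+1$.

The number of $i\ne j$ with $X_i[s]=0$ is $\bar y$ if $X_j[s]=1$, and $\bar y-1$ otherwise. For $\bar y\ge1$, the log-sum inequality therefore gives
\[
\Sigma^+\le\sum_j\Big[\bar y\,a_j\ln\frac{b_j}{a_j}+(\bar y-1)(1-a_j)\ln\frac{1-b_j}{1-a_j}\Big].
\]
Here and below, terms with a zero coefficient are omitted. Let $\psi(a,a')\triangleq a\ln(a/a')-a+a'\ge0$, and define
\[
a_j'\triangleq\frac y{y+1}\,b_j,\qquad a_j''\triangleq\frac{\bar y}{\bar y-1}(1-b_j),\qquad
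\Gamma_j^+\triangleq\bar y\,\psi(a_j,a_j')+(\bar y-1)\,\psi(1-a_j,a_j'').
\]
Since $\sum_ja_j'=y$ and $\sum_ja_j''=\bar y$, the bound on $\Sigma^+$ equals $\bar y[\chi(\bar y-1)-\chi(y)]-\sum_j\Gamma_j^+$. That is,
\[
\Sigma^+\le-\bar y\,[\omega(y+1)-\omega(y)]-\sum_j\Gamma_j^+ .
\]
Exchanging the symbols $0$ and $1$ defines $\Gamma_j^-\ge0$ with $\Sigma^-\le-y[\omega(y-1)-\omega(y)]-\sum_j\Gamma_j^-$. Set $\Gamma_j^+=0$ if $\bar y=0$, and $\Gamma_j^-=0$ if $y=0$. The process $Y[s]$ moves up at rate $\bar y/2$ and down at rate $y/2$. Hence
\begin{equation}\label{eq:der2}
\Phi'(\tau)\ge\sum_{s=1}^n\Big[\frac d{d\tau}\E\,\omega(Y[s])+\frac12\,\E\sum_j(\Gamma_j^++\Gamma_j^-)\Big].
\end{equation}

\textbf{Step 3}. We claim that, for $0<y<m$,
\begin{equation}\label{eq:gain}
\frac12(\Gamma_j^++\Gamma_j^-)\ge\frac{(ma_j-y)^2}{(m+2)\,y\bar y}.
\end{equation}
Drop the index $j$. We use the classical bound $\psi(a,a')\ge\frac{3(a-a')^2}{2(a+2a')}$. By homogeneity it suffices to check it for $a'=1$. The difference of the two sides then vanishes with its derivative at $a=1$, and its second derivative is $1/a-27/(a+2)^3\ge0$.

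Expanding the definitions, in which $b$ cancels, gives
\[
ma-y=\bar y(y+1)(a-a')+y(\bar y-1)(1-a-a'').
\]
This also holds for $\bar y=1$, where $b=1$. By the Cauchy--Schwarz inequality, $(ma-y)^2\le\Gamma^+w^+$, where
\begin{align*}
w^+&\triangleq\tfrac23\big[\bar y(y+1)^2(a+2a')+y^2(\bar y-1)(1-a+2a'')\big]\\
&=\tfrac23\big[\bar y(y+1)^2a+y^2(\bar y-1)(1-a)+2y\bar y(y+b)\big]\\
&\le\tfrac23\big[\bar y(y+1)^2a+y^2(\bar y-1)(1-a)+2y\bar y(y+1)\big].
\end{align*}
Similarly $(ma-y)^2\le\Gamma^-w^-$, where $w^-$ satisfies the last bound with $y\leftrightarrow\bar y$ and $a\leftrightarrow1-a$. Add the two brackets. The coefficient of $a$ is
\[
\bar y(y+1)^2+\bar y^2(y-1)=(m+2)y\bar y-\bar y(\bar y-1)\le(m+2)y\bar y,
\]
and the coefficient of $1-a$ has the same upper bound. The remaining terms sum to $2(m+2)y\bar y$. Thus $w^++w^-\le2(m+2)y\bar y$. Since $1/w^++1/w^-\ge4/(w^++w^-)$, we obtain \eqref{eq:gain}.

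\textbf{Step 4}. Let $p_j\triangleq\Prob[X_j[s]=1]$ at time $\tau$, and define $p_*$ and $\Delta_s(\tau)$ from these as in Lemma~\ref{lem:scalar}. Then $\Delta_s(\tau)=e^{-2\tau}\Delta_s(0)$ and $\Delta_s(0)\le m/4$. Averaging over $\mathbf y$,
\[
\E[ma_j-y]=m(p_j-p_*),\qquad
\E[y\bar y]=m(m-1)p_*(1-p_*)+\Delta_s\le\frac{m(m-1)}4+\Delta_s .
\]
Also, $ma_j-y=0$ when $y\in\{0,m\}$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality,
\[
\frac12\,\E\sum_j(\Gamma_j^++\Gamma_j^-)\ge\frac{m^2}{m+2}\cdot\frac{\Delta_s(\tau)}{m(m-1)/4+\Delta_s(\tau)} .
\]
The integral of the right-hand side over $\tau\in(0,\infty)$ is
\[
\frac{m^2}{2(m+2)}\ln\Big(1+\frac{4\Delta_s(0)}{m(m-1)}\Big)\ge\lambda_m\Delta_s(0),
\]
where the inequality holds by concavity in $\Delta_s(0)$, with equality at $0$ and at $m/4$. Integrating \eqref{eq:der2}, we conclude that
\[
\Phi(\infty)-\Phi(0)\ge\sum_{s=1}^n\big[\E\,\omega(B_m)-\E\,\omega(Y[s])+\lambda_m\Delta_s(0)\big],
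\]
with $Y[s]$ taken at time $0$. Every term is non-negative by Lemma~\ref{lem:scalar}. This proves Theorem~\ref{th:ent}.

\section{Concluding remarks}\label{sec:conc}

We determined the SPIR capacity of the noiseless binary adder MAC for any number of servers and any collusion threshold, when the files are many and of subexponential length. We have not determined the capacity for a fixed number of arbitrarily long files, or its limit as that number grows. The converse applies there, but our protocol does not. It needs a number of files proportional to the codeword length $k$, and $k$ must grow like $\log D$ so that no block is decoded incorrectly.

Other open problems are to treat general collusion patterns, for which Theorem~\ref{th:ent} would need an extension to coalitions of unequal sizes, and to allow public discussion between channel uses. It would also be interesting to tolerate malicious parties and to find a computationally efficient protocol.

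\appendices

\section{Proofs of Lemmas~\ref{lem:code}, \ref{lem:hash}, and~\ref{lem:syn}}\label{app:std}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Decoding succeeds unless another tuple of messages has the same codeword sum. Consider the tuples that differ from the true one exactly on a nonempty set $S\subseteq J$ of size $s$. By \eqref{eq:mono}, $\zeta\triangleq(H_s-sr)/2>0$. The true sum over $S$ has $k$ independent components distributed as $B_s$. Except with probability exponentially small in $k$, it takes a value of probability at most $2^{-k(H_s-\zeta)}$. Each of the at most $2^{srk}$ competing sums over $S$ has the same law and is independent of the true one. A match then has probability at most $2^{-\zeta k}$. Sum over $S$ and take $c$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Fix a value of $\Omega$, and delete from the conditional law every tuple that exceeds the threshold for some $\cI$. The average deleted mass is at most $2^{|\cD|}\nu$. Let $w$ be the remaining mass. Group pairs of remaining tuples by the set $\cI$ on which they agree. For nonempty $\cI$, such pairs have mass at most $2^{-|\cI|e-\gamma}$, and each collides under hashing with probability at most $2^{-(|\cD|-|\cI|)e}$. The expected collision mass is thus at most $2^{-|\cD|e}(w^2+2^{|\cD|-\gamma})$. By the Cauchy--Schwarz inequality, the expected $\ell_1$ distance between the hashed measure and $w$ times the uniform law is at most $2^{(|\cD|-\gamma)/2}$. Restoring the deleted mass gives the claim.
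\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:syn}]
By Hoeffding's inequality, $-\log P(E)$ is within $N^{2/3}/2$ of $Nh(p)$ except with negligible probability. Call such vectors typical, and choose $\Theta$ uniformly. By Lemma~\ref{lem:hash} with one source, the expected distance of the head from uniform is negligible. There are at most $2^{Nh(p)+N^{2/3}/2}$ typical vectors, so another one shares the syndrome of $E$ with probability at most $2^{1-N^{2/3}/2}$. The sum of the distance and the decoding error thus has negligible mean, and some matrix does at least as well as the mean.
\end{proof}

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

\textbf{Step 1}. For $v\in(-1,1)^m$ with average $v_*$, define
\[
\Pi(v)\triangleq\frac12\Big[\prod_j(1+v_j)+\prod_j(1-v_j)\Big],\qquad
\Upsilon\triangleq\sum_j(v_j-v_*)^2 .
\]
Let $c_m\triangleq1/2$ for $m\le3$, and $c_m\triangleq(m-1)/m$ for $m\ge4$. We show that
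\begin{equation}\label{eq:Pi}
\Pi(v)\ge1-c_m\Upsilon .
\end{equation}
For $m\le3$, we have $\Pi(v)=1+\sum_{i<j}v_iv_j=1+\frac12[m(m-1)v_*^2-\Upsilon]$, which suffices.

For $m\ge4$, we use the known inequality
\begin{equation}\label{eq:prod}
\prod_jx_j+\frac{m-1}m\sum_j(x_j-1)^2\ge1\qquad\text{for } x_j\ge0,\ \sum_jx_j=m .
\end{equation}
Here is a proof. If some $x_j=0$, the sum of squares is at least $m/(m-1)$. If all $x_j$ are equal, there is equality. Otherwise, consider a minimizer with positive entries and $x_i\ne x_j$. With $x_i+x_j$ and the other entries fixed, the left-hand side is affine in $x_ix_j$. Its slope must vanish, so there is also a minimizer with a zero entry.

Apply \eqref{eq:prod} to $x_j=(1+v_j)/(1+v_*)$ and to $x_j=(1-v_j)/(1-v_*)$. With $A_u\triangleq\frac12[(1+v_*)^u+(1-v_*)^u]$, which satisfies $A_m\ge A_{m-2}\ge1$, we get
\[
\Pi(v)\ge A_m-c_m\Upsilon A_{m-2}\ge A_{m-2}(1-c_m\Upsilon).
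\]
This gives \eqref{eq:Pi} when $c_m\Upsilon\le1$. Otherwise \eqref{eq:Pi} follows from $\Pi(v)\ge0$.

\textbf{Step 2}. We have
\begin{equation}\label{eq:chi}
\chi(y)=\int_0^1\frac u{y+u}\,du=\int_0^1z^y\,\mu(dz),
\end{equation}
where $\mu$ is the probability measure on $(0,1)$ with density $\int_0^1uz^{u-1}du$. Thus $\xi(y)=\int\frac{1-z^y}{1-z}\,\mu(dz)$. Take $v_j=\frac{1-z}{1+z}(1-2p_j)$. Then
\[
\E[z^S+z^{m-S}]=2\Big(\frac{1+z}2\Big)^m\Pi(v),\qquad
\Upsilon=4\Big(\frac{1-z}{1+z}\Big)^2\Delta .
\]
For $B_m$ in place of $S$, we have $v=0$ and $\Pi(v)=1$. By \eqref{eq:Pi},
\begin{align*}
\E\,\omega(S)-\E\,\omega(B_m)
&=\int\frac2{1-z}\Big(\frac{1+z}2\Big)^m(1-\Pi(v))\,\mu(dz)\\
&\le2c_m\Delta\int(1-z)\Big(\frac{1+z}2\Big)^{m-2}\mu(dz)=\gamma_m\Delta,
\end{align*}
where $\gamma_m\triangleq2c_m\,\E[\chi(B_{m-2})-\chi(B_{m-2}+1)]$.

\textbf{Step 3}. It remains to check that $\gamma_m\le\lambda_m$. Note that $\lambda_m\ge2/(m+2)$. For $m\le5$, direct evaluation gives
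\begin{align*}
\gamma_2&=\ln2=\lambda_2, &
\gamma_3&=\ln\tfrac32<\tfrac65\ln\tfrac32=\lambda_3,\\
\gamma_4&=\tfrac38\ln\tfrac83<0.37<\tfrac43\ln\tfrac43=\lambda_4, &
\gamma_5&=\tfrac25\ln\tfrac{50}{27}<0.25<\tfrac27\le\lambda_5 .
\end{align*}
Now let $m\ge6$. For $y\ge1$, \eqref{eq:chi} gives
\[
\chi(y)-\chi(y+1)=\int_0^1\frac{u\,du}{(y+u)(y+1+u)}\le\frac1{(y+1)(y+2)},
\]
because the integrand increases in $u$. For $y=0$, the difference is $\ln2<\frac12+\frac15$. Moreover, the identity $\binom{m-2}y\frac1{(y+1)(y+2)}=\binom m{y+2}\frac1{m(m-1)}$ shows that
\[
\E\frac1{(B_{m-2}+1)(B_{m-2}+2)}\le\frac4{m(m-1)} .
\]
Hence $\gamma_m\le8/m^2+\frac85\,2^{-m}$. After multiplication by $m+2$, this bound decreases in $m$, and at $m=6$ it equals $\frac{16}9+\frac15<2$. Therefore $\gamma_m\le2/(m+2)\le\lambda_m$, which proves the lemma.

\end{document}
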